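\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\LARGE Capacity and compliance in facility location games\\[2mm] with mixed cardinality constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} In the mixed formulation of cardinality constraints due to Aussel, Lasluisa and Salas, the leader interdicts some variables and the followers play an equilibrium on the others. For their facility location game, we determine how large a fine is needed to make the drivers respect the best interdiction. The stations are already built, and each one admits $k$ times its load at the unrestricted equilibrium, plus a constant number of drivers. For $n$ stations, $N\geq k$ drivers, unit congestion factors and arbitrary preferences, the worst-case fine has order $\min\{1,\Psi/k\}$ when $n$ and $N$ are large, where $\Psi$ is an explicit function of $n$ and $N$. Its largest order is $n$ for a given number of stations, and $(N\log N)^{1/4}$ for a given number of drivers. Thus no constant capacity factor guarantees a small fine, although the same capacities always accommodate a $(4/k)$-approximate equilibrium.

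\section{Introduction}

In a Single-Leader-Multi-Follower (SLMF) game, one agent commits to a decision and a group of agents answers with a Nash equilibrium (see, e.g., \cite{AusselSvensson,AusselSalasSchmidt}). A cardinality constraint bounds the number of nonzero entries of a vector, and it can be expressed through auxiliary variables and complementarity constraints \cite{Burdakov}.

Aussel, Lasluisa and Salas \cite{ALS} combined these notions in two ways. In their \emph{upper-level} formulation, the equilibrium of the followers must satisfy the cardinality constraint by itself, and the problem may well be infeasible. In their \emph{mixed} formulation, the leader interdicts enough variables and the followers play the restricted game. Their application is a congestion game in which drivers split their charging among stations, and each station can be used by a limited number of drivers. The mixed formulation gives much better numerical results there. However, the authors observe that the power to interdict is unrealistic, and they ask how drivers could be led to comply voluntarily.

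In this work, we quantify how far the mixed formulation can go in that direction. The \emph{gap} of a feasible point is the least fine, charged per unit of interdicted use, that makes it an equilibrium when every station is available to every driver. The points of gap zero are those of the upper-level formulation. We fix the set of built stations and give station $s$ the capacity $\lceil kY^*_s\rceil+12$, where $Y_s^*$ is its load at the unrestricted equilibrium and $k\geq1$ is an integer safety factor.

Suppose that all congestion factors equal one. Rounding the unrestricted equilibrium gives a profile that meets these capacities and satisfies the equilibrium conditions up to $4/k$. One could therefore expect a gap of order $1/k$. This is not what happens. With $n$ stations and $N\geq k$ drivers, both numbers being large, we prove that the least gap is in the worst case
\begin{equation}\label{eq:Psi}
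\Theta\Big(\min\Big\{1,\frac{\Psi(n,N)}{k}\Big\}\Big),\qquad
\Psi(n,N)=\min\Big\{n,\ \Big[N\log_2\Big(2+\frac{\min\{n,N\}}{N^{1/4}}\Big)\Big]^{1/4}\Big\}.
\end{equation}
The lower bound comes from a chain of stations along which any interdiction of small gap creates errors of order $1/k$, all of the same sign. The upper bound cancels most such errors by interdicting some drivers whom the capacities could have admitted.

The followers' game is an atomic splittable congestion game on parallel resources \cite{Orda}. The closest result that we know is due to Harks and Timmermans \cite{Harks}. They bound the distance between its equilibrium and the equilibria of a discretized game in terms of the packet size and the number of resources (see also \cite{Hochbaum}). Our bound of order $n/k$ is a proximity argument of that kind. Approximate equilibria with small supports are classical \cite{Althofer,LiptonYoung,LMM}, but they need not be exact equilibria of a restricted game, as the mixed formulation requires. The loss caused by solving restricted games has been studied for zero-sum games \cite{McAleer,ZhangSandholm,Drabent}. To our knowledge, the lower bound in \eqref{eq:Psi} and the upper bound in terms of $N$ are new. The latter uses the rounding method of Beck and Fiala \cite{BeckFiala} and a level-set argument in the spirit of selfish load balancing \cite{Czumaj}.

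The paper proceeds as follows. Section \ref{sec:pre} describes the model. Section \ref{sec:upper} treats approximate equilibria of the upper-level formulation. Section \ref{sec:lower} contains the lower bound for the mixed formulation, and Section \ref{sec:existence} proves the matching upper bounds.

\section{Preliminaries and notation}\label{sec:pre}

We write $a_+=\max\{a,0\}$. The support of a vector $z$ is $\supp z$, and $\|z\|_0$ is its cardinality. The indicator vector of a set $T$ is $\mathbf 1_T$, and $\mathbf 1_s=\mathbf 1_{\{s\}}$.

\paragraph{The game of the drivers:} We follow \cite[Section 5.1]{ALS}, with the construction decision fixed. Let $S$ be the set of built stations and $I$ the set of drivers, with $|S|\leq n$ and $|I|\leq N$. A \emph{profile} is a matrix $y\in\R_+^{I\times S}$ whose rows sum to one. Driver $i$ \emph{uses} $s$ if $y_{is}>0$. The \emph{load} of $s$ is $Y_s=\sum_i y_{is}$, and the loads of profiles $x$ and $z$ are denoted by $X_s$ and $Z_s$. Given preferences $p_{is}\in\R$ and congestion factors $\alpha_s>0$, driver $i$ maximizes
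\[
f_i(y)=\sum_{s\in S}(p_{is}-\alpha_sY_s)\,y_{is}.
\]
We put $\bar\alpha=\max_s\alpha_s$. The marginal costs
\[
m_{is}(y)=-\frac{\partial f_i}{\partial y_{is}}(y)=\alpha_s(Y_s+y_{is})-p_{is}
\]
are the partial derivatives of the strictly convex function
\[
\Phi(y)=\frac12\sum_s\alpha_s\Big(Y_s^2+\sum_iy_{is}^2\Big)-\sum_{i,s}p_{is}y_{is}.
\]
Hence, if each driver is restricted to a nonempty set of stations, the game has a unique equilibrium, which minimizes $\Phi$ under these restrictions. We denote by $y^*$ the equilibrium without restrictions. The \emph{gap} of a profile is
\[
\gap(y)=\max\{m_{is}(y)-m_{is'}(y)~:~i\in I,\ s,s'\in S,\ y_{is}>0\}.
\]
It vanishes only at $y^*$.

\paragraph{Upper-level and mixed formulations:} Let $K_s$ be integer capacities. The upper-level formulation is feasible if $\|y^*_{\bullet,s}\|_0\leq K_s$ for all $s$. The mixed formulation is
\begin{equation}\label{eq:mixed}
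\begin{array}{|c|c|}
\hline
\begin{array}{cl}
\displaystyle\max_{u,y}&\theta(y)\\
\text{s.t.}&\left\{\begin{array}{l}
u\in[0,1]^{I\times S},\\
\sum_iu_{is}\geq|I|-K_s,\ \forall s\in S,\\
y\in NEP(u)
\end{array}\right.
\end{array}
&
\begin{array}{cl}
\displaystyle\max_{y_i}&f_i(y_i,y_{-i})\\
\text{s.t.}&y_i\geq0,\ \sum_sy_{is}=1,\\
&u_{is}y_{is}=0,\ \forall s\in S
\end{array}\\
\hline
\text{Leader}&\text{$i$th Follower}\\
\hline
\end{array}
\end{equation}
where $NEP(u)$ is the equilibrium set of the drivers. Our results concern the feasible set, so the objective $\theta$ plays no role.

Call a profile \emph{balanced} if each driver has the same marginal cost at all the stations that she uses. Call it \emph{admissible} if, moreover, $\|y_{\bullet,s}\|_0\leq K_s$ for all $s$. If $(u,y)$ is feasible for \eqref{eq:mixed}, then $y$ is admissible. Conversely, an admissible $y$ is feasible together with the indicator $u$ of its zero entries, since $f_i$ is concave in $y_i$. Suppose now that this interdiction is replaced by a fine $\varphi\geq0$, so that driver $i$ maximizes $f_i(y)-\varphi\sum_su_{is}y_{is}$. Then $y$ remains an equilibrium if and only if $\varphi\geq\gap(y)$.

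From now on, $k\geq1$ is an integer and
\begin{equation}\label{eq:cap}
K_s=\lceil kY_s^*\rceil+12\qquad\text{for all }s\in S.
\end{equation}
The additive constant absorbs rounding errors in Theorem \ref{thm:drivers}. The lower bounds also hold for any smaller capacities.

\begin{remark}\label{rem:scale}
Multiplying all profiles and preferences by $\kappa>0$ multiplies loads, marginal costs and gaps by $\kappa$, and does not change supports. When we do this, we say that we \emph{work with demand $\kappa$}.
\end{remark}

\paragraph{A rounding lemma:} We will use the following variant of the theorem of Beck and Fiala \cite{BeckFiala}. The proof is theirs, with one additional equation per block.

\begin{lemma}\label{lem:BF}
Let $J$ be a finite set partitioned into blocks. For $j\in J$, let $w_j>0$, $\xi_j\in[0,1]$ and $a_j\in\R^q$ with $\|a_j\|_1\leq1$. There is $\xi'\in[0,1]^J$, with at most one fractional entry in each block, such that $\sum w_j\xi'_j=\sum w_j\xi_j$ over each block and $\|\sum_{j\in J}(\xi'_j-\xi_j)a_j\|_\infty\leq2$.
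\end{lemma}

\begin{proof}
Start from $\xi$. Let $F$ be the set of fractional entries lying in blocks with at least two fractional entries. Call a coordinate $c$ active if $\sum_{j\in F}|a_{jc}|>2$. If $F\neq\emptyset$, then $F$ meets at most $|F|/2$ blocks and fewer than $|F|/2$ coordinates are active. We can thus move the entries in $F$, preserving the block sums and the active coordinates of $\sum_j\xi_ja_j$, until one of them becomes $0$ or $1$. Repeat until $F=\emptyset$. The set $F$ only shrinks, so a coordinate changes by at most $2$ after it ceases to be active.
\end{proof}

\section{Facility location with upper-level cardinality constraints}\label{sec:upper}

The capacities \eqref{eq:cap} do not make the upper-level formulation feasible.

\begin{example}
Take $n$ stations and $N$ drivers, with $\alpha_s=1$ and $p_{is}=0$. Then $y^*_{is}=1/n$, so every station is used by every driver. The upper-level formulation is infeasible whenever $\lceil kN/n\rceil+12<N$.\hfill$\Diamond$
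\end{example}

Feasibility is recovered if the equilibrium conditions are relaxed by $O(\bar\alpha/k)$. This follows from standard matrix rounding.

\begin{proposition}\label{prop:round}
There is a profile $z$, whose entries are multiples of $1/k$, such that $\gap(z)\leq4\bar\alpha/k$ and $\|z_{\bullet,s}\|_0\leq\lceil kY_s^*\rceil$ for all $s\in S$.
\end{proposition}

\begin{proof}
The system
\[
\lfloor ky^*_{is}\rfloor\leq\zeta_{is}\leq\lceil ky^*_{is}\rceil,\qquad
\sum_s\zeta_{is}=k,\qquad
\lfloor kY^*_s\rfloor\leq\sum_i\zeta_{is}\leq\lceil kY^*_s\rceil
\]
is totally unimodular and is satisfied by $ky^*$. Take an integer solution $\zeta$ and put $z=\zeta/k$. Column $s$ has at most $\lceil kY_s^*\rceil$ nonzero entries. Moreover, $\supp z\subset\supp y^*$ and $|m_{is}(z)-m_{is}(y^*)|\leq2\bar\alpha/k$ for all $i,s$, which bounds the gap.
\end{proof}

\section{Facility location with mixed cardinality constraints}\label{sec:lower}

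The profile of Proposition \ref{prop:round} need not be balanced. We now show that every admissible profile can have a much larger gap.

\subsection{A family of instances}

Let $g,d\geq1$ be integers with $2^{d-1}\leq g$ and $k\geq5g$. Note that $d\leq g$. Put
\[
\ell=\lceil65g/d\rceil,\qquad L=d\ell,\qquad H=1024\,\ell g,\qquad\tau=Hg,
\]
and $M_j=2^{\lfloor(j-1)/\ell\rfloor}\leq g$ for $1\leq j\leq L$. We work with demand $k$, and all congestion factors equal one.

The stations are arranged in levels. Level $0$ consists of a station $o$ and a \emph{hub} $h_0$. For $1\leq j\leq L$, level $j$ consists of $M_j$ \emph{relays} and a hub $h_j$. Each driver \emph{accepts} only some stations, and we prescribe a profile $y^*$ as follows.
\begin{itemize}
\item There are $13$ \emph{witnesses}. They accept $o$ and $h_0$, and put all their demand on $h_0$.
\item For each $j\geq1$ there are $8\tau$ \emph{spreaders} of level $j$. They accept $h_{j-1}$ and the relays of level $j$. They put $1/8$ on each of these relays and $k-M_j/8$ on $h_{j-1}$.
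\item Each relay $r$ of level $j$ has $H$ \emph{connectors}. They accept $r$ and $h_j$, and put $g$ on $r$ and $k-g$ on $h_j$.
\end{itemize}
Set $p_{is}=Y_s^*+y^*_{is}$ if $i$ accepts $s$, and $p_{is}=-k(|I|+2)$ otherwise. For a profile $y$, write $P_s=Y_s-Y_s^*$. Then $\sum_sP_s=0$ and
\begin{equation}\label{eq:marg}
m_{is}(y)=P_s+y_{is}-y^*_{is}\qquad\text{whenever $i$ accepts $s$.}
\end{equation}
At $y^*$, these marginal costs vanish and all the others are positive, so $y^*$ is the unrestricted equilibrium. The capacities \eqref{eq:cap} are $12$ at $o$ and $2\tau+12$ at each relay.

Since $\ell\leq66g/d$, the number of stations is $2+L+\ell(2^d-1)\leq67\,g\,2^d$. The number of drivers is at most $13+9L\tau\leq5\cdot10^7g^4/d$.

\subsection{A lower bound for every interdiction}

\begin{theorem}\label{thm:lower}
Let $g,d,k$ be positive integers with $2^{d-1}\leq g\leq k/5$. There is an instance with unit congestion factors, at most $67\,g\,2^d$ stations and at most $5\cdot10^7g^4/d$ drivers, in which every admissible profile for the capacities \eqref{eq:cap} has gap larger than $g/k$.
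\end{theorem}

\begin{proof}
Consider the instance above, with demand $k$, and suppose that $y$ is admissible with $\gap(y)\leq g$. Using a station that one does not accept gives a gap of at least $k$. Hence only accepted stations are used, and \eqref{eq:marg} applies. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
P_{h_j}\leq7g-j/4,\qquad P_s\leq8g-j/4\quad\text{for every station $s$ of level $j$.}
\end{equation}
This gives a contradiction. Indeed, the sizes of the levels are nondecreasing, so the average level of a station is at least $L/2$. Then \eqref{eq:ind} and $L\geq65g$ yield $0=\sum_sP_s\leq|S|(8g-L/8)<0$.

\emph{Step 1: level $0$.} Some witness does not use $o$, so $P_{h_0}\leq P_o+g$. A witness using only $o$ would give a gap of at least $(P_o+k)-(P_{h_0}-k)\geq2k-g>g$. A witness using both stations puts $(P_{h_0}-P_o)/2\leq g/2$ on $o$. Thus $P_o=Y_o\leq6g$ and $P_{h_0}\leq7g$.

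\emph{Step 2: the spreaders of level $j$.} Let $j\geq1$ and assume \eqref{eq:ind} for all smaller indices. Write $h=h_{j-1}$, $h'=h_j$ and $M=M_j$. In the rest of the proof, spreaders and relays are those of level $j$.

Let $E$ be the sum of $P_s$ over the levels $0,\ldots,j-1$. These levels contain at most $2(M_1+\cdots+M_j)\leq4\ell M$ stations, so
\begin{equation}\label{eq:E}
E\leq32\,g\ell M=HM/32.
\end{equation}
For a spreader $i$, let $\Delta_i=y_{ih}-y^*_{ih}$. She puts a total of $M/8-\Delta_i\geq0$ on the relays. Let $F_r$ be the mass that the spreaders put on relay $r$, and $F=\sum_rF_r$. No other driver accepts both a station of level less than $j$ and a station of level at least $j$. Therefore
\begin{equation}\label{eq:flow}
\sum_i\Delta_i=E,\qquad F=M\tau-E>0.
\end{equation}

Suppose that spreader $i$ uses relay $r$. If she also uses $h$, then
\begin{equation}\label{eq:share}
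y_{ir}=\tfrac18+\Delta_i+P_h-P_r.
\end{equation}
If she does not, the bound on the gap gives $P_r+y_{ir}-\frac18\leq P_h-k+\frac M8+g$, and so
\begin{equation}\label{eq:nohub}
P_r\leq P_h-15g/4.
\end{equation}
As $\Delta_i\leq g/8$, we obtain in both cases
\begin{equation}\label{eq:used}
P_r\leq P_h+g/4\leq8g-j/4\qquad\text{whenever }F_r>0.
\end{equation}

\emph{Step 3: we have $P_{h'}\leq P_h-1/4$.} Suppose the contrary. Let $r$ be a relay with $F_r>0$ and put $\delta_r=P_{h'}-P_r$. By \eqref{eq:used}, $\delta_r>-g/2$. A connector of $r$ using only $h'$ would give a gap of at least $2g+\delta_r>g$. Hence each connector of $r$ puts either $g+\delta_r/2$ or $k\geq5g$ on $r$. Consequently,
\[
8g\geq P_r\geq F_r-\tau+H\min\{\delta_r/2,\,4g\}.
\]
Since $\tau+8g<4gH$, the minimum equals $\delta_r/2$, and
\begin{equation}\label{eq:delta}
\delta_r\leq\frac2H(\tau+8g-F_r)\leq3g.
\end{equation}
In particular, $P_r>P_h-\frac14-3g$, which rules out \eqref{eq:nohub}. So \eqref{eq:share} holds whenever a spreader $i$ uses a relay $r$.

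Multiply \eqref{eq:share} by $y_{ir}$ and sum over spreaders and relays. Using $P_h-P_r<\frac14+\delta_r$ and \eqref{eq:delta}, and then concavity and \eqref{eq:flow}, we get
\begin{align*}
\sum_{i,r}y_{ir}^2
&\leq\frac38F+\sum_i\Delta_i\Big(\frac M8-\Delta_i\Big)+\frac2H\sum_rF_r(\tau+8g-F_r)\\
&\leq F\Big[\frac38+\frac{E}{8\tau}+\frac2H\Big(8g+\frac EM\Big)\Big].
\end{align*}
By the capacities, the left-hand side has at most $M(2\tau+12)$ nonzero terms, so it is at least $F^2/(M(2\tau+12))$. Divide by $F$ and use \eqref{eq:E}, $M\leq g$ and $\tau\geq H\geq1024g$. This gives
\[
0.48\leq\frac{\tau-E/M}{2\tau+12}\leq\frac38+\frac1{256}+\frac5{64}<0.46,
\]
which is false. The claim follows, and with it \eqref{eq:ind} for $h_j$.

\emph{Step 4: the remaining relays.} By \eqref{eq:used} and Step 3, it remains to consider a relay $r$ with $F_r=0$ and $P_r>P_{h'}$. A connector using only $r$ would give a gap larger than $2(k-g)>g$. Every other connector of $r$ puts at most $g$ on it. Hence $P_r\leq-\tau\leq-L/4$, and the induction is complete.
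\end{proof}

\begin{remark}
Station $o$ is empty at the unrestricted equilibrium, and it serves only to turn a displacement of load into a gap. If we delete $o$ and the witnesses, Steps 2--4 show that every admissible profile (with unit demands) satisfies $\gap(y)>g/k$ or $Y_{h_0}>Y^*_{h_0}+7g/k$.
\end{remark}

\section{Existence of feasible points with small gap}\label{sec:existence}

\subsection{A bound in terms of the number of stations}

\begin{proposition}\label{prop:stations}
Every instance has an admissible profile for the capacities \eqref{eq:cap} whose gap is at most $4\bar\alpha\min\{1,n/k\}$.
\end{proposition}

\begin{proof}
Proposition \ref{prop:round}, applied with $1$ in place of $k$, assigns each driver to a single station. This profile is admissible and has gap at most $4\bar\alpha$.

Now let $z$ be the profile of Proposition \ref{prop:round} for $k$, and let $\delta=\gap(z)$. Restrict each driver $i$ to $G_i=\supp z_i$ and let $y$ be the resulting equilibrium, which is admissible. We show that $\gap(y)\leq n\delta$.

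Put $P_s=\alpha_s(Y_s-Z_s)$. If $y_{is}>z_{is}$ and $y_{is'}<z_{is'}$, then $m_{is}(y)\leq m_{is'}(y)$ and $m_{is'}(z)\leq m_{is}(z)+\delta$, whence $P_s\leq P_{s'}+\delta$. Suppose that $S$ splits into nonempty sets $S^+,S^-$ with $\min_{S^+}P>\max_{S^-}P+\delta$. Then no driver puts more mass on $S^+$ in $y$ than in $z$. This implies $\min_{S^+}P\leq0\leq\max_{S^-}P$, a contradiction. Hence $\max P-\min P\leq(n-1)\delta$.

Let $\lambda_i$ be the marginal cost of $i$ at the stations that she uses in $y$. It is at most $m_{is}(y)$ for every $s\in G_i$. Given $s'\notin G_i$, choose $s\in G_i$ with $y_{is}\leq z_{is}$. Then
\[
\lambda_i\leq m_{is}(z)+P_s\leq m_{is'}(z)+\delta+P_s=m_{is'}(y)+\delta+P_s-P_{s'}\leq m_{is'}(y)+n\delta.\qedhere
\]
\end{proof}

\subsection{A bound in terms of the number of drivers}

In this subsection, $\alpha_s=1$ for all $s$, $k\leq N$, and we work with demand $\kappa=k/2$. Put
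\[
\rho=\frac{\min\{n,N\}}{N^{1/4}},\qquad\Lambda=\log_2(2+\rho),\qquad
A=\big\lceil\max\{6,\Lambda,(N\Lambda)^{1/4}\}\big\rceil,\qquad W=33A.
\]
Since $1\leq\Lambda=O(N^{1/3})$, we have $A=O((N\Lambda)^{1/4})$.

We first study a fractional interdiction, in which a pair $(i,s)$ is open to a degree $\xi_{is}\in[0,1]$. Call the pair \emph{heavy} if $y^*_{is}>A$ and \emph{light} if $0<y^*_{is}\leq A$. Let $H_s$ be the number of heavy pairs at $s$, and define
\[
\xi_{is}=1\ \text{ (heavy pairs)},\qquad
\xi_{is}=\frac{y^*_{is}}{y^*_{is}+b_s}\ \text{ (light pairs)},\qquad
\xi_{is}=0\ \text{ (other pairs)},
\]
where $b_s\geq0$ is the least number for which $\sum_i\xi_{is}\leq Y_s^*$. The value $1$ satisfies this inequality, so $b_s\leq1$. If $b_s>0$, the inequality is an equality. As $Y_s^*\geq AH_s$, we get
\begin{equation}\label{eq:many}
b_s>0\quad\Longrightarrow\quad\sum_{i:\,(i,s)\text{ light}}\xi_{is}\geq(A-1)H_s.
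\end{equation}

Among the profiles supported in $\supp y^*$, let $x$ minimize
\[
\frac12\sum_s(X_s-Y_s^*)^2+\sum_{(i,s)\in\supp y^*}\Big(\frac{x_{is}^2}{2\xi_{is}}-y^*_{is}x_{is}\Big).
\]
Put $P_s=X_s-Y_s^*$. By the Karush-Kuhn-Tucker conditions, there are numbers $Q_i$ such that
\begin{equation}\label{eq:frac}
x_{is}=\xi_{is}(v_{is})_+,\qquad\text{where }v_{is}=y^*_{is}+Q_i-P_s.
\end{equation}

\begin{lemma}\label{lem:levels}
We have $|P_s|\leq16A$ and $|Q_i|\leq16A$ for all $s$ and $i$. In particular, $v_{is}\leq W$ for every pair that is not heavy.
\end{lemma}

\begin{proof}
Let $\bar P_s=P_s+b_s$ and $D_{is}=x_{is}-y^*_{is}$. Then $\sum_sD_{is}=0$, $\sum_iD_{is}=P_s$ and
\begin{equation}\label{eq:D}
D_{is}=\begin{cases}
\xi_{is}\max\{-y^*_{is}-b_s,\ Q_i-\bar P_s\}&\text{if $(i,s)$ is light},\\
\max\{-y^*_{is},\ Q_i-\bar P_s+b_s\}&\text{if $(i,s)$ is heavy},
\end{cases}
\end{equation}
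while $D_{is}=0$ for the other pairs. For an integer $t$, define
\[
U(t)=\sum_{s:\,\bar P_s>t}P_s,\qquad
B_t=\{s:t<\bar P_s\leq t+1\},\qquad
N_t=|\{i:t-1<Q_i\leq t+2\}|.
\]
Note that $\sum_t|B_t|\leq n$ and $\sum_tN_t\leq3N$.

\emph{Step 1: the flow across a threshold.} Fix $t$ and put $\phi_s=\sum_{i:\,Q_i\leq t}D_{is}$. If $Q_i>t\geq\bar P_s$, then $D_{is}\geq0$. Since each row of $D$ sums to zero, a driver with $Q_i>t$ contributes at most $0$ to $U(t)$. Moreover, \eqref{eq:D} gives $\phi_s\leq0$ when $\bar P_s>t+1$. Hence $U(t)\leq\sum_{s\in B_t}\phi_s$.

Let $s\in B_t$. Denote by $L^-$, $L^0$ and $L^+$ the sums of $\xi_{is}$ over the light pairs at $s$ with $Q_i\leq t-1$, with $t-1<Q_i\leq t+2$ and with $Q_i>t+2$, respectively. From \eqref{eq:D} and $b_s\leq1$ we obtain
\[
\phi_s\leq b_s(H_s-L^-),\qquad
\phi_s=P_s-\sum_{i:\,Q_i>t}D_{is}\leq P_s+H_s+L^0-L^+.
\]
Thus $\phi_s\leq(P_s)_+$, unless $b_s>0$, $L^-<H_s$ and $L^+<H_s+L^0$. In that case, \eqref{eq:many} gives $(A-1)H_s\leq2H_s+2L^0\leq2H_s+2N_t$, and so $\phi_s\leq H_s\leq4N_t/A$. We conclude that
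\begin{equation}\label{eq:cut}
U(t)\leq\sum_{s\in B_t}(P_s)_++\frac{4N_t|B_t|}{A}.
\end{equation}

\emph{Step 2: upper bound on $\bar P$.} For $t\geq1$, the function $U$ is nonnegative and nonincreasing. For $t\geq A+1$ we have $P_s\geq A$ on $B_t$, so \eqref{eq:cut} yields
\begin{equation}\label{eq:rec}
U(t+1)\leq\frac{4N_t|B_t|}{A},\qquad U(t)-U(t+1)\geq A|B_t|.
\end{equation}
Suppose that $\max_s\bar P_s>15A+1$. For $A+1\leq t\leq15A$ we then have $U(t+1)>0$, so $N_t\geq1$ and $B_t\neq\emptyset$. The last $A$ of these thresholds give $U(14A+1)\geq A^2$. By the Cauchy-Schwarz inequality, one of the first $A$ satisfies $N_t|B_t|\leq3Nn/A^2$, and so $U(2A+1)\leq12Nn/A^3$. Also, $U$ is at most the total demand, which is at most $N^2$. Since $A^4\geq N$,
\begin{equation}\label{eq:ratio}
\frac{U(2A+1)}{U(14A+1)}\leq\min\Big\{\frac{12n}{N^{1/4}},\,N^2\Big\}\leq\max\{12\rho,\rho^3\}<(2+\rho)^{12}.
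\end{equation}
On the other hand, \eqref{eq:rec} gives $U(t)/U(t+1)\geq1+A^2/(4N_t)$ for the $12A$ thresholds $t=2A+1,\ldots,14A$. The average of $N_t$ over them is at most $N/(4A)$, and $a\mapsto\log(1+A^2/(4a))$ is convex and decreasing. Therefore
\[
\frac{U(2A+1)}{U(14A+1)}\geq\Big(1+\frac{A^3}{N}\Big)^{12A}\geq\Big(1+\frac\Lambda A\Big)^{12A}\geq2^{12\Lambda}=(2+\rho)^{12},
\]
where we used $1+a\geq2^a$ on $[0,1]$. This contradicts \eqref{eq:ratio}.

\emph{Step 3: the other bounds.} Since $\sum_sP_s=0$, we have $U(t)=\sum_{s:\,\bar P_s\leq t}|P_s|$ for $t\leq0$. For $t\leq-A-1$ we have $P_s\leq-A$ on $B_t$, so \eqref{eq:cut} yields
\[
U(t)\leq\frac{4N_t|B_t|}{A},\qquad U(t+1)-U(t)\geq A|B_t|.
\]
These are the inequalities \eqref{eq:rec} for the reflected sequences $U(1-t)$, $B_{-t}$ and $N_{-t}$. The argument of Step 2 then gives $\min_s\bar P_s>-15A$. Thus all $P_s$ and $\bar P_s$ lie in $[-16A,16A]$. Finally, \eqref{eq:D} and $\sum_sD_{is}=0$ force $\min_sP_s\leq Q_i\leq\max_s\bar P_s$.
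\end{proof}

To remove the fractional values of $\xi$, we need to control what happens when the last fractional pair of a driver is opened or closed.

\begin{lemma}\label{lem:options}
Assume $\kappa>W$. Let $v\in\R^S$, $T\subset S$, $e\in S\setminus T$ and $\pi\in(0,1)$, with $v>0$ on $T$ and $0<v_e\leq W$. Suppose that the entries of $\bar x=\sum_{s\in T}v_s\mathbf 1_s+\pi v_e\mathbf 1_e$ sum to $\kappa$. Then $\bar x$ is a convex combination of vectors $z\geq0$, supported in $T\cup\{e\}$ and with sum $\kappa$, such that
\begin{itemize}
\item[(a)] for some $\nu\leq W$, we have $z_s=v_s+\nu$ for all $s\in\supp z$;
\item[(b)] $v_s\leq W$ for all $s\in T\setminus\supp z$;
\item[(c)] $\|z-\bar x\|_1\leq4W$.
\end{itemize}
The vectors with $z_e>0$ have total weight at most $2\pi$.
\end{lemma}

\begin{proof}
For $\sigma\geq0$, put $T_\sigma=\{s\in T:v_s>\sigma\}$ and
\[
c(\sigma)=\kappa-\sum_{s\in T}(v_s-\sigma)_+,\qquad
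x(\sigma)=\sum_{s\in T}(v_s-\sigma)_+\mathbf 1_s+c(\sigma)\mathbf 1_e.
\]
Then $x(0)=\bar x$, and there is a unique $\bar\sigma\in(0,v_e)$ with $c(\bar\sigma)=v_e-\bar\sigma$. As $c(\bar\sigma)\leq W<\kappa$, the set $T_{\bar\sigma}$ is nonempty. So $c$ has slope at least one on $[0,\bar\sigma]$, which gives $c(\bar\sigma)\geq\bar\sigma$ and hence $c(\bar\sigma)\geq v_e/2$.

Choose $0=\sigma_0<\cdots<\sigma_r=\bar\sigma$ so that $T_\sigma$ is a fixed set $T^j$ on each $[\sigma_j,\sigma_{j+1})$. On the closure of this interval,
\[
x(\sigma)=z^j+c(\sigma)\Big(\mathbf 1_e-\frac{\mathbf 1_{T^j}}{|T^j|}\Big),
\]
where $z^j$ is obtained from $x(\sigma_j)$ by spreading its entry at $e$ equally over $T^j$. Thus $x(\sigma_j)$ lies on the segment between $z^j$ and $x(\sigma_{j+1})$. By induction, $\bar x$ is a convex combination of $z^0,\ldots,z^{r-1}$ and $x(\bar\sigma)$.

Property (a) holds with $\nu=c(\sigma_j)/|T^j|-\sigma_j$ for $z^j$ and with $\nu=-\bar\sigma$ for $x(\bar\sigma)$. Property (b) holds because $\bar\sigma\leq W$. Property (c) follows from $\|x(\sigma)-\bar x\|_1\leq2W$ for $\sigma\leq\bar\sigma$ and $\|z^j-x(\sigma_j)\|_1\leq2W$. Comparing the entries at $e$, the weight of $x(\bar\sigma)$ is $\pi v_e/c(\bar\sigma)\leq2\pi$.
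\end{proof}

We state the resulting bound for the original unit demands.

\begin{theorem}\label{thm:drivers}
There is an absolute constant $C$ such that, for $k\leq N$, every instance with unit congestion factors, at most $n$ stations and at most $N$ drivers has an admissible profile for the capacities \eqref{eq:cap} with gap at most $C(N\Lambda)^{1/4}/k$.
\end{theorem}

\begin{proof}
If $\kappa\leq W$, then $k\leq66A$ and Proposition \ref{prop:stations} suffices. Assume $\kappa>W$. Working with demand $\kappa$, we have $K_s\geq2Y_s^*+12$, and it is enough to find an admissible profile with gap at most $42W$.

\emph{Step 1: at most one fractional pair per driver.} Set $\xi_{is}=0$ whenever $v_{is}\leq0$. This preserves \eqref{eq:frac} and $\sum_i\xi_{is}\leq Y_s^*$. Apply Lemma \ref{lem:BF} to the light pairs with $v_{is}>0$, with one block per driver, weights $v_{is}$ and vectors $\frac12(v_{is}\mathbf 1_s/W,\ \mathbf 1_s)\in\R^S\times\R^S$. These vectors have $\ell_1$-norm at most one by Lemma \ref{lem:levels}. Leave the other entries unchanged. We obtain $\xi'$ and a profile $x'_{is}=\xi'_{is}(v_{is})_+$ with
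\[
|X'_s-X_s|\leq4W,\qquad\sum_i\xi'_{is}\leq Y_s^*+4.
\]

\emph{Step 2: no fractional pair.} If driver $i$ has no fractional entry, put $z_i=x'_i$. Otherwise, let $e$ be its station and apply Lemma \ref{lem:options} to $x'_i$, with $v=v_i$, $T=\{s:\xi'_{is}=1\}$ and $\pi=\xi'_{ie}$. The coefficients of the convex combination form a block, with unit weights. To each vector $z$ of the combination attach
\[
\frac12\Big(\frac{z-x'_i}{4W},\ \mathbf 1_{\{e\}\cap\supp z}\Big).
\]
Apply Lemma \ref{lem:BF} to these blocks. Each block still sums to one, so it cannot have exactly one fractional entry. It therefore selects a single vector $z_i$. The resulting profile $z$ satisfies
\begin{equation}\label{eq:z}
|Z_s-X_s|\leq4W+16W=20W,\qquad\|z_{\bullet,s}\|_0\leq2\sum_i\xi'_{is}+4\leq2Y_s^*+12.
\end{equation}
Write $G_i=\supp z_i\subset\supp y_i^*$. By Lemmas \ref{lem:levels} and \ref{lem:options}, there are numbers $\nu_i\leq W$ with
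\begin{equation}\label{eq:zform}
z_{is}=v_{is}+\nu_i\quad(s\in G_i),\qquad v_{is}\leq W\quad(s\notin G_i).
\end{equation}

\emph{Step 3: the equilibrium.} Let $y$ be the equilibrium when each driver $i$ is restricted to $G_i$. It is admissible by \eqref{eq:z}. Let $\lambda_i$ and $\lambda_i^*$ be the marginal costs of $i$ at the stations that she uses in $y$ and in $y^*$. Put
\[
\gamma_s=Y_s-X_s,\qquad\beta_i=\lambda_i-\lambda_i^*-Q_i-\nu_i.
\]
We have $m_{is}(y)=m_{is}(y^*)+P_s+\gamma_s+y_{is}-y^*_{is}$. Also $m_{is}(y^*)\geq\lambda_i^*$, with equality for $s\in G_i$. Hence
\begin{equation}\label{eq:final}
\lambda_i-m_{is}(y)\leq v_{is}+\nu_i+\beta_i-\gamma_s-y_{is},\qquad\text{with equality for }s\in G_i.
\end{equation}
The equilibrium conditions and \eqref{eq:zform} now give $y_{is}=(z_{is}+\beta_i-\gamma_s)_+$ for $s\in G_i$. Since $y_i$ and $z_i$ have the same sum, $\min_s\gamma_s\leq\beta_i\leq\max_s\gamma_s$.

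At a station $s$ maximizing $\gamma$, it follows that $y_{is}\leq z_{is}$ for all $i$, so $\gamma_s\leq Z_s-X_s\leq20W$. In the same way, $\min_s\gamma_s\geq-20W$. For $s\notin G_i$, \eqref{eq:zform} and \eqref{eq:final} yield $\lambda_i-m_{is}(y)\leq42W$. For $s\in G_i$, this difference is at most zero. Thus $\gap(y)\leq42W$.
\end{proof}

\subsection{The worst-case gap}

We return to unit demands. Consider the instances with unit congestion factors, at most $n$ stations and at most $N$ drivers. Let $\Gamma(n,N,k)$ be the supremum, over these instances, of the least gap of an admissible profile for the capacities \eqref{eq:cap}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that, for all $n,N\geq n_0$ and $1\leq k\leq N$,
\[
c\,\min\Big\{1,\frac{\Psi(n,N)}k\Big\}\ \leq\ \Gamma(n,N,k)\ \leq\ C\,\min\Big\{1,\frac{\Psi(n,N)}k\Big\},
\]
with $\Psi$ as in \eqref{eq:Psi}. The lower bound also holds for $k>N$.
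\end{theorem}

\begin{proof}
The upper bound combines Proposition \ref{prop:stations} and Theorem \ref{thm:drivers}. For the lower bound, write $\Psi=\Psi(n,N)$ and take
\[
d=\max\{1,\lfloor\tfrac14\log_2\rho\rfloor\},\qquad g=\lfloor\Psi/150\rfloor.
\]
For $n_0$ large, $g\geq1$. We have $\log_2(2+\rho)\leq9d$, so $\Psi^4\leq9dN$ and $5\cdot10^7g^4/d\leq N$.

If $d=1$, then $2^{d-1}\leq g$ and $\Psi2^d\leq2n$. If $d>1$, then $\rho\geq256$, $\Psi\geq N^{1/4}$ and $2^d\leq\rho^{1/4}\leq N^{3/16}\leq g$ for $n_0$ large. In this case also
\[
\Psi2^d\leq(9d)^{1/4}N^{1/4}2^d\leq2\cdot4^dN^{1/4}\leq2\rho N^{1/4}\leq2n.
\]
In both cases, $67\,g\,2^d\leq n$.

If $k\geq5g$, Theorem \ref{thm:lower} gives $\Gamma(n,N,k)\geq g/k\geq\Psi/(300k)$. If $k<5g$, use the instance built for the factor $5g$. Lowering the factor to $k$ does not increase any capacity, so $\Gamma(n,N,k)\geq1/5$.
\end{proof}

\begin{remark}\label{rem:resize}
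The obstruction lies in where the capacity is placed, not in its total amount. For arbitrary congestion factors, there is always a balanced profile $y$ with $\gap(y)\leq4\bar\alpha/k$ and $\|y_{\bullet,s}\|_0\leq kY_s$, where $Y$ is its \emph{own} load.

This follows from the usual argument behind forward-backward greedy selection (see, e.g., \cite{TZhang}). Let $y$ minimize $\Phi+\eta\|\cdot\|_0$ over all profiles, with $\eta=2\bar\alpha/k^2$. It is balanced, since it minimizes $\Phi$ on its own support. Moving a mass $a$ of driver $i$ from $s$ to $s'$ increases $\Phi$ by at most $a(m_{is'}(y)-m_{is}(y))+2\bar\alpha a^2$. Merging two positive entries therefore shows that every positive entry is at least $1/k$. Moving $a=1/k$ then shows that $\gap(y)/k\leq2\bar\alpha/k^2+\eta$.
\end{remark}

\section{Conclusions}

We studied how close the mixed formulation of \cite{ALS} can come to voluntary compliance, on a fixed network whose stations are sized according to their equilibrium loads. For unit congestion factors and $k\leq N$, Theorem \ref{thm:main} gives the worst-case answer up to constants. To guarantee a sufficiently small fixed fine, the safety factor must be of order $n$ on networks with $n$ stations, and of order $(N\log N)^{1/4}$ for populations of $N$ drivers, and these orders suffice. Below these factors, no interdiction improves in the worst case, beyond a constant ratio, on assigning each driver to a single station.

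The bound in terms of $n$ holds for arbitrary congestion factors, whereas we proved the bound in terms of $N$ only for equal ones. Our hard instances are large and use preferences chosen for the purpose. We do not know whether a similar loss occurs for the distance-based preferences used in the experiments of \cite{ALS}.

\end{document}
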